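# A Short Coupling Proof of the Receiver-Commitment Theorem for Multi-Sender Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the persuasion game of Teja, Ghalme and Gujar. Each of $m\ge2$ senders commits to a signal about whether his own state is high or low, and wants to be selected. The receiver holds a full-support prior, selects at most one sender, and wants him to be high. The main theorem on this game says that truthful signaling is an equilibrium under every *general prior admissible* action policy. It also determines which of these policies give the receiver her largest possible payoff at that equilibrium.

We prove the whole theorem in a few lines, for all $m$ at once and from only one of the three admissibility conditions. The proof runs the truthful game alongside the actual one, on the same state. The admissibility inequality then says that, whatever the signals, a sender is at least as likely to win the truthful game. One classical averaging step finishes the argument, and no sender payoff is computed. The same coupling shortens the known analysis of the straightforward policy, and identifies all policies under which truthful signaling is an equilibrium for every full-support prior.

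## 1 Introduction

In *Bayesian persuasion* [Kamenica and Gentzkow, 2011], a sender (*he*) commits to a signal about an unknown state, and a receiver (*she*) acts on the resulting posterior. A receiver who always takes her best action at that posterior is said to follow the *straightforward policy*. Against her, a sender can often gain by pooling bad states with good ones.

Teja, Ghalme and Gujar [2026] study a competitive version, called `Comp-BP`, in which each sender controls the information about one coordinate of the state. A typical instance is a buyer choosing among sellers, each of whom designs a test of his own product. The receiver moves first and commits to a map from posteriors to random actions. Their main theorem (Theorems 2 and 3 of their paper for two senders, Theorems 4 and 5 in general) concerns a class of *admissible* maps. For any full-support prior, every admissible map induces a fully informative equilibrium (FIE). This equilibrium is first-best for the receiver exactly when, knowing the state, she selects a high sender whenever there is one.

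In this paper we give a simpler proof. The idea is to recognize the right-hand side of the admissibility inequality as the probability of an event: that the sender is high and *would have been selected had everyone told the truth*. Our argument differs from the original in three ways.

1. **No sender payoff is evaluated.** The original expands the payoff over signals, derives the Bayes-plausibility identity, obtains a closed-form bound, and computes the truthful payoff by cases to see that it matches. We compare two events directly.
2. **One hypothesis is used.** Of the three admissibility conditions, the first follows from the third, and the second is not needed.
3. **One argument covers four theorems.** The same random variable handles the senders and the receiver, for every number of senders.

**Our Contributions:** Section 3 describes the model, with binary states, finite signal sets and a full-support prior, and introduces the coupling. In Section 4 we use the coupling to determine when the straightforward policy induces an FIE (Theorem 1). This extends the two-sender result of Teja et al. to $m$ senders and removes its case split on the prior. Section 5, which does not depend on Section 4, proves the main theorem (Theorem 2). Section 6 finds the exact class of policies that induce an FIE for all full-support priors (Theorem 3), and gives a deterministic policy all of whose equilibria are first-best (Theorem 4).

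## 2 Related Work

Kamenica and Gentzkow [2011] treat persuasion as the choice of a distribution of posteriors whose mean is the prior. Competition among senders is studied by Gentzkow and Kamenica [2017] and, for senders who each disclose their own quality, by Banerjee et al. [2025], among others. The model, the admissible class and the theorem that we reprove are due to Teja et al. [2026].

The closest earlier argument is the standard criterion for full disclosure. A sender with value $V(\mu)$ at posterior $\mu$ does best by revealing everything if $V(\mu)\le\sum_\omega\mu(\omega)V(\delta_\omega)$ for all $\mu$. Dworczak and Kolotilin [2024] derive this from duality and credit it to Kamenica and Gentzkow; see the discussion after Corollary 1 in their October 2019 version. The sender half of the main theorem is an instance of this criterion, and the original proof in effect verifies weak duality for it. We cite neither the criterion nor duality in our proofs. We do use the law of total probability once, and that law also underlies both earlier arguments. Our proof is therefore a more direct route to a classical inequality, not a new principle. Coupling is itself a standard method [Lindvall, 1992], and the view of every signal as a garbling of the state goes back to Blackwell [1953].

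Receiver commitment has also been studied as a design problem. Bergemann, Gan and Li [2026] discuss a "shoot-the-agent" rule that punishes every experiment except the desired one. They also describe a many-sender result of Luo and Gao (2024), in which worst-case punishments sustain full revelation. The policy in Theorem 2(c) is a rule of that kind. The policy in Theorem 4 combines a fixed priority order, as in serial dictatorship, with the skepticism toward unproved claims of Milgrom and Roberts [1986].

## 3 Setting and Preliminaries

There are $m\ge2$ senders. The state $\omega\in\Omega=\{H,L\}^m$ is drawn from a full-support prior $\mu_0$, whose coordinates may be correlated. Sender $i$ is *high* if $\omega_i=H$ and *low* otherwise. We write $L^m$ for the all-low state, $\delta_\omega$ for the point mass at $\omega$, and $\mu^i(H)$ for the probability under $\mu$ that $i$ is high.

Sender $i$ commits to a signaling policy $\pi_i:\{H,L\}\to\Delta(S_i)$. Teja et al. take $S_i=\{h,\ell\}$, and we allow any finite set containing these two signals. The state and the signal profile $s$ have joint law

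$$\Pr[\omega,s]=\mu_0(\omega)\prod_{i=1}^m\pi_i(s_i\mid\omega_i).\tag{1}$$

We consider only profiles $s$ of positive probability, and write $\mu_s$ for the conditional law of $\omega$ given $s$. The next fact is needed only for Theorems 1 and 4.

**Observation 1.** *$\mu_s^i(H)=1$ if and only if $\pi_i(s_i\mid L)=0$.*

*Proof.* The "if" direction is immediate from (1). If $\pi_i(s_i\mid L)>0$, take a state in the support of $\mu_s$ and set its $i$th coordinate to $L$. Every factor in (1) stays positive, so $\mu_s^i(H)<1$. ∎

### 3.1 The Mechanism

The receiver either *selects* a sender $i$, by taking action $a_i$, or takes the safe action $a_0$. She first commits to an action policy $f:\Delta(\Omega)\to\Delta(\{a_0,\dots,a_m\})$. The senders then choose $\pi=(\pi_1,\dots,\pi_m)$ simultaneously and publicly. Finally $(\omega,s)$ is realized and the action is drawn from $f(\mu_s)$. We write $f_i(\mu)$ for the probability that $f(\mu)$ gives to $a_i$.

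### 3.2 Utilities and Equilibria

Sender $i$ earns $v_i^+>0$ if selected and $0$ otherwise. The receiver's utility $u(a,\omega)$ is $u^+>0$ for selecting a high sender, $-u^+$ for selecting a low sender, and $0$ for $a_0$. The expected payoffs are $\hat v_i(\pi;f)$ and $\hat u(\pi;f)$.

**Definition 1 (Equilibrium and FIE).** A profile $\pi$ is an *equilibrium* if no sender can raise his expected payoff by changing only his own policy. In the *truthful* profile $\pi^{\mathrm{tr}}$, each sender sends $h$ when high and $\ell$ when low. We say that $f$ *induces an FIE* if $\pi^{\mathrm{tr}}$ is an equilibrium.

### 3.3 The Coupling

Fix $f$ and $\pi$. After drawing $(\omega,s)$, draw two actions independently:

$$X\sim f(\mu_s),\qquad Y\sim f(\delta_\omega).$$

Then $(\omega,X)$ is the outcome under $\pi$. Truthful signals produce the posterior $\delta_\omega$, so $(\omega,Y)$ is distributed as the outcome under $\pi^{\mathrm{tr}}$, whatever $\pi$ is. Sender $i$ therefore strictly prefers $\pi$ to $\pi^{\mathrm{tr}}$ exactly when his *gain* $\Pr[X=a_i]-\Pr[Y=a_i]$ is positive.

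## 4 Inducing FIE under the Straightforward Policy

We start with the benchmark. At posterior $\mu$, selecting $i$ is worth $u^+(2\mu^i(H)-1)$ to the receiver. As in Teja et al., ties with $a_0$ go to the senders. A *straightforward* policy thus takes $a_0$ if every $\mu^i(H)$ is below $\frac12$, and otherwise selects a sender with the largest $\mu^i(H)$. Ties among senders may be broken by any lottery determined by $\mu$.

Let $z_i$ be the prior probability that $i$ is the only high sender. Let $c_i$ be the probability, under truthful signaling, that $i$ is selected while some rival is also high.

**Theorem 1.** *For a full-support prior, a straightforward policy induces an FIE if and only if $z_i\le c_i$ for every $i$.*

*Proof.* Let the rivals of $i$ be truthful, and put $w=\mu_0(L^m)$. The gain of $i$ is the sum over his signals $t$ of

$$G(t)=\Pr[X=a_i,\ s_i=t]-\Pr[Y=a_i,\ s_i=t].$$

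Write $\alpha=\pi_i(t\mid H)$ and $\beta=\pi_i(t\mid L)$. If $\alpha\beta=0$, the posterior is $\delta_\omega$ whenever $t$ is sent, so $G(t)=0$. Otherwise $\mu_s^i(H)<1$ by Observation 1, and $i$ loses to any high rival. When all rivals are low, he is selected exactly if $w\beta\le z_i\alpha$. Hence

$$G(t)=(z_i\alpha+w\beta)\,\mathbf 1\{w\beta\le z_i\alpha\}-(z_i+c_i)\alpha\ \le\ (z_i-c_i)\alpha,$$

with equality if $w\beta=z_i\alpha$. So no deviation is profitable when $z_i\le c_i$.

If $z_i>c_i$, let $i$ send $h$ with probabilities $(\alpha,\beta)=(w,z_i)/\max\{w,z_i\}$, and send $\ell$ otherwise. Then $G(h)=(z_i-c_i)\alpha>0$. One of $\alpha,\beta$ equals $1$, so $G(\ell)=0$, and the deviation is profitable. ∎

For two senders $A,B$, with ties going to $A$ with probability $p$, the conditions read $\mu_0(HL)\le p\,\mu_0(HH)$ and $\mu_0(LH)\le(1-p)\,\mu_0(HH)$. This is Theorem 1 of Teja et al. Under the uniform prior no $p$ satisfies both, which is why other policies are of interest.

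## 5 Inducing FIE under Receiver Commitment

We now turn to the main theorem. It concerns the following class.

**Definition 2 (Teja et al., 2026).** A policy $f$ is *multi-sender general prior admissible* (MGPA) if the following hold for every posterior $\mu$ and every sender $i$.

1. If $\mu^i(H)=0$, then $f_i(\mu)=0$.
2. If $\mu^i(H)=1$ and $\mu^j(H)=0$ for all $j\ne i$, then $f_i(\mu)=1$.
3. The selection probability obeys the cap

$$f_i(\mu)\ \le\sum_{\omega:\ \omega_i=H}\mu(\omega)\,f_i(\delta_\omega).\tag{C}$$

Teja et al. write $\sigma_i(\omega_{-i})$ for the coefficient $f_i(\delta_\omega)$ in (C).

**Theorem 2 (Main theorem).** *Let $\mu_0$ have full support, and let $f$ satisfy (C) for all $\mu$ and $i$, as every MGPA policy does.*

*(a) For every sender $i$ and every profile $\pi$, we have $\hat v_i(\pi;f)\le\hat v_i(\pi^{\mathrm{tr}};f)$. In particular, $f$ induces an FIE.*

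*(b) No action policy and signaling profile give the receiver more than $U^*=u^+(1-\mu_0(L^m))$. Her truthful payoff is*

$$\hat u(\pi^{\mathrm{tr}};f)=u^+\sum_\omega\mu_0(\omega)\sum_{i:\ \omega_i=H}f_i(\delta_\omega),\tag{2}$$

*and it equals $U^*$ if and only if*

$$\sum_{i:\ \omega_i=H}f_i(\delta_\omega)=1\quad\text{for every }\omega\ne L^m.\tag{3}$$

*(c) There is an MGPA policy, independent of the prior, that satisfies (3).*

*Proof.* Take $X$ and $Y$ as in Section 3.3.

(a) Given $s$, the state has law $\mu_s$. So (C) at $\mu=\mu_s$ reads

$$\Pr[X=a_i\mid s]\ \le\ \Pr[\,\omega_i=H\text{ and }Y=a_i\mid s\,].$$

This holds for every $s$, so $\Pr[X=a_i]\le\Pr[Y=a_i]$.

(b) No action pays more than $u^+\mathbf 1\{\omega\ne L^m\}$, whose mean is $U^*$. By (C) at $\mu=\delta_\omega$, the action $Y$ never selects a low sender. It therefore pays $u^+\mathbf 1\{Y\ne a_0\}$, whose mean is (2). The two means agree exactly when $\Pr[Y=a_0,\ \omega\ne L^m]=0$. By full support, this is (3).

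(c) At each $\delta_\omega$ with $\omega\ne L^m$, select the first high sender. At every other posterior, take $a_0$. Then (C) is an equality at point masses, and its left side is zero elsewhere. Conditions 1 and 2 and equation (3) hold by construction. ∎

**Recovering the original statements.** Parts (a) and (b) contain Theorems 4 and 5 of Teja et al. They also phrase (3) in terms of *partitionable* posteriors, those whose marginals are all $0$ or $1$. Such a posterior fixes every coordinate, so these are exactly the point masses.

For two senders $A,B$, put $\sigma_T=f_T(\delta_{HH})$. Under condition 2, the cap becomes $f_A(\mu)\le\sigma_A\mu(HH)+\mu(HL)$, and symmetrically for $B$. This is their two-sender class of GPA policies, so (a) gives their Theorem 2. Formula (2) becomes

$$u^+\bigl(\mu_0(HL)+\mu_0(LH)+(\sigma_A+\sigma_B)\mu_0(HH)\bigr),$$

and (3) becomes $\sigma_A+\sigma_B=1$. This is their Theorem 3. Part (a) also includes their stronger remark that truthful signaling is best for each sender among *all* profiles.

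## 6 `Comp-BP` Beyond Admissible Policies

The proof of Theorem 2(a) uses the cap only at posteriors that actually occur. Call $\mu$ an *$i$-edge posterior* if it is concentrated on a pair of states that differ only in coordinate $i$. When the rivals of $i$ are truthful, he can produce no other kind. This leads to an exact characterization.

**Theorem 3.** *A fixed action policy $f$ induces an FIE for every full-support prior if and only if, for every $i$ and every $i$-edge posterior $\mu$,*

$$f_i(\mu)\le\sum_\omega\mu(\omega)f_i(\delta_\omega).\tag{4}$$

*Proof.* Let the rivals of $i$ be truthful. Each $\mu_s$ is then an $i$-edge posterior, and (4) at $\mu_s$ reads $\Pr[X=a_i\mid s]\le\Pr[Y=a_i\mid s]$. This proves sufficiency.

Suppose instead that (4) fails by a margin $\eta>0$ at an $i$-edge posterior $\mu$. Since (4) is an equality at point masses, $\mu$ gives positive mass to both states of its pair. Let $\nu$ be uniform on the other $2^m-2$ states, and take the full-support prior $(1-\varepsilon)\mu+\varepsilon\nu$. Let $i$ always send $h$. With probability $1-\varepsilon$ the state lies in the pair, the posterior is $\mu$, and his conditional gain is $\eta$. His total gain is thus at least $(1-\varepsilon)\eta-\varepsilon$, which is positive for small $\varepsilon>0$. ∎

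Inducing an FIE does not exclude bad equilibria. Under the policy of Theorem 2(c), it is also an equilibrium for every sender always to send $h$, since no one sender can make the posterior a point mass. The receiver then earns zero. A small change removes this defect. Let the *priority policy* select the first sender $i$ with $\mu^i(H)=1$, and take $a_0$ if there is none. Call $\pi_i$ *revealing* if $\pi_i(\cdot\mid H)$ and $\pi_i(\cdot\mid L)$ have disjoint supports.

**Theorem 4.** *Under the priority policy and any full-support prior, a sender's best responses to any policies of his rivals are exactly his revealing policies. Hence the priority policy induces an FIE, and every equilibrium gives the receiver $U^*$.*

*Proof.* Say that $j$ is *certified* if $\pi_j(s_j\mid L)=0$. A low sender is certified with probability zero. By Observation 1, the receiver selects the first certified sender. Let $r_i$ be the probability that $i$ is certified when he is high. Signals are independent given $\omega$, so $i$ is selected with probability

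$$r_i\cdot\Pr[\,\omega_i=H\text{ and no }j<i\text{ is certified}\,].$$

The second factor does not depend on $\pi_i$. It is positive, being at least the probability that $i$ is the only high sender. The best responses are therefore the policies with $r_i=1$, which are the revealing ones. When all senders use such policies, a high sender is selected whenever one exists, and $a_0$ is taken otherwise. ∎

**Example 1.** The priority policy is not admissible. With two senders and $\mu=\frac12\delta_{HH}+\frac12\delta_{LH}$, it selects the second sender with probability $1$, while (C) allows only $\frac12$. This is consistent with Theorem 3, because $\mu$ is not a $2$-edge posterior.

## 7 Discussion

Once the actual and truthful games are played on the same state, the main theorem follows from two readings of the cap. At the realized posterior, it says that no sender gains by concealment. At a point mass, it says that an informed receiver never selects a low sender. The only step from the first reading to the equilibrium claim is removing the conditioning on the signals.

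All our results keep the assumptions of the original model, including public commitment by the senders, a common full-support prior, and exact Bayesian updating. The priority policy relies heavily on them, since it rewards only posterior probabilities exactly equal to one. We leave open what can be guaranteed in every equilibrium when the senders have only noisy tests.

## References

- S. Banerjee, K. Munagala, Y. Shen and K. Wang. The price of competitive information disclosure. arXiv:2504.10459, 2025.
- D. Bergemann, T. Gan and Y. Li. Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024, version of July 2026. (Luo and Gao, 2024, is cited here as described in Section 1.2 of that paper.)
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.
- P. Dworczak and A. Kolotilin. The persuasion duality. *Theoretical Economics*, 19:1701–1755, 2024. Earlier version: arXiv:1910.11392, October 2019.
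- M. Gentzkow and E. Kamenica. Bayesian persuasion with multiple senders and rich signal spaces. *Games and Economic Behavior*, 104:411–429, 2017.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.
- T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.
- P. Milgrom and J. Roberts. Relying on the information of interested parties. *RAND Journal of Economics*, 17(1):18–32, 1986.
- A. S. S. Teja, G. Ghalme and S. Gujar. Multi-sender Bayesian persuasion with imperfect information. arXiv:2607.08675, 2026.
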